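# Sharp Limits of Tangent-Space Proximal Splitting for Distributed Optimization on Compact Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** The PR-EXTRA algorithm handles a convex regularizer on a compact manifold by a tangent-space proximal step that involves the regularizer alone. It was stated to reach stationarity at rate $\mathcal O(1/K)$ with a constant stepsize. We determine what any algorithm can achieve if it sees a convex Lipschitz regularizer only through this step. On every compact connected smooth submanifold of positive dimension, and for every small $\tau$, we construct two problems that have identical proximal steps for all stepsizes in $[\tau,1]$ but no common stationary point. Exact convergence with such stepsizes therefore cannot be guaranteed. More precisely, consider finding a point within distance $\delta$ of an $\epsilon$-stationary point, with objective value at most $\epsilon$ above the initial one. For small $\delta$ and $\epsilon$, this is possible if and only if $\delta\epsilon$ is at least of order $\tau^2$. For $\delta=\epsilon$ on high-dimensional spheres, the optimal number of proximal steps is $\Theta(\tau^{-1/2}\epsilon^{-2})$ when $\epsilon^4\le\tau\lesssim\epsilon$. Even with arbitrary adaptive stepsizes, the best squared accuracy for this task after $K$ rounds is of order $K^{-4/5}$. With identical local costs, the best tuning of PR-EXTRA within its stated stepsize range gives $K^{-2/3}$.

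*Key words:* Distributed optimization, manifold optimization, composite optimization, lower bounds.

## 1 Introduction

In distributed composite optimization, the nodes of a network minimize the average of their private smooth costs plus a shared regularizer. Splitting methods suit this task because communication, gradient evaluation and regularization can be carried out one after another.

In Euclidean spaces this separation is harmless. EXTRA [2] and its proximal version PG-EXTRA [3] solve convex problems exactly with a constant stepsize. The proximal step also loses no information: by a theorem of Moreau [4], the proximal mapping at a single stepsize determines a convex function up to an additive constant.

On compact submanifolds, EXTRA was adapted to smooth costs in [5]. For composite costs, the work [6] minimizes the regularizer *together with* the linearized smooth cost over a tangent space. It makes the step smaller than $\epsilon$ in $\mathcal O(\epsilon^{-2})$ iterations, and [7] gives a distributed version. Other methods use the ambient proximal mapping [8, 9]. Xiong, Ouyang, You, Shi and Wu [1] recently proposed PR-EXTRA, which removes the gradient from the tangent subproblem and so restores the structure of PG-EXTRA. They state exact convergence with constant stepsizes and an $\mathcal O(1/K)$ rate for squared residuals.

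The lower bounds known to us do not cover this step. The bounds $\Omega(\epsilon^{-2})$ for smooth functions [10] and $\Omega(\epsilon^{-4})$ for weakly convex functions [11, 12] concern derivative oracles. The bounds for proximal oracles in [13, 14] concern convex Euclidean problems. This leaves a basic question: which accuracy and which rate can the step of [1] support, if the rest of the algorithm may be redesigned freely?

We answer this question up to constant factors. A tangent step of length $\tau$ on a curved manifold ends at distance about $\tau^2$ from it. The regularizer can therefore be altered in a thin layer around the manifold without changing any step. Our contributions are as follows.

(1) *Accuracy.* On every compact connected smooth submanifold of positive dimension, we prove that the limit of a constant stepsize $\tau$ is $\delta\epsilon\asymp\tau^2$, whatever the number of iterations (Theorem 4.1). In particular, the convergence theorems of [1] do not hold as stated, and no change to the consensus or gradient steps can repair them.

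(2) *Optimal rate.* Suppose the output may not be appreciably worse than the initial point. On high-dimensional spheres we prove a lower bound for all randomized algorithms based on this step, with adaptive stepsizes and unlimited communication (Theorem 4.2). An accelerated algorithm attains it (Theorem 4.3). The optimal squared accuracy is $\Theta(K^{-4/5})$.

(3) *Rate of PR-EXTRA.* For the same task, with identical local costs and stepsizes in the range used in [1], the best squared accuracy of PR-EXTRA is $\Theta(K^{-2/3})$ (Theorem 4.4).

Section 2 formulates the problem, and Section 3 describes the algorithms. Section 4 states the results, which are proved in the appendices. Section 5 gives a sparse PCA example, and Section 6 concludes.

*Notations.* The ambient space $\mathbb E$ is a finite-dimensional Euclidean space, and $B(x,\rho)$ is a closed ball in it. For $x\in\mathcal M$, $P_x$ is the orthogonal projector onto $T_x\mathcal M$, $N_x=I-P_x$, and $\operatorname{grad}f(x)=P_x\nabla f(x)$. The nearest-point projection onto a set $A$ is $\mathcal P_A$. We write $t_+=\max\{t,0\}$. Constants in $\mathcal O(\cdot)$ depend only on the number $\kappa$ defined below.

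## 2 Preliminaries and Problem Formulation

### 2.1 Network and Manifold

There are $n$ nodes on a fixed connected undirected graph with a doubly stochastic weight matrix $W=[w_{ij}]$.

**Assumption 2.1.** $\mathcal M\subset\mathbb E$ is a compact connected $C^\infty$ submanifold without boundary and of positive dimension.

By compactness there is $\kappa\ge1$ such that, for all $x,y\in\mathcal M$,
$$\|N_x(y-x)\|\le\tfrac\kappa2\|y-x\|^2,\qquad \|P_x-P_y\|\le\kappa\|x-y\|. \tag{1}$$
On unit spheres and Stiefel manifolds, $\kappa=2$ works in every dimension.

### 2.2 Problem Formulation

The nodes start from a common point $x_0\in\mathcal M$ and consider
$$\min_{x\in\mathcal M}\ h(x)=f(x)+r(x),\qquad f=\frac1n\sum_{i=1}^nf_i. \tag{2}$$
We use the function class of [1], with its constants normalized to one.

**Assumption 2.2.** On the convex hull of $\mathcal M$, each $\nabla f_i$ is $1$-Lipschitz and has norm at most $1$. The function $r:\mathbb E\to\mathbb R$ is convex and $1$-Lipschitz.

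Both assumptions are in force throughout. Put $\Delta=h(x_0)-\min_{\mathcal M}h$ and
$$S(x)=\operatorname{dist}\big(0,P_x(\nabla f(x)+\partial r(x))\big).$$

**Definition 2.1.** A point $x\in\mathcal M$ is *$(\delta,\epsilon)$-stationary* if some $q\in\mathcal M$ satisfies $\|q-x\|\le\delta$ and $S(q)\le\epsilon$. It is a *$(\delta,\epsilon)$-solution* if, in addition, $h(x)\le h(x_0)+\epsilon$. An $(\epsilon,\epsilon)$-solution is called an *$\epsilon$-solution*.

The residual test in [1] is the case $\delta=0$. Allowing $\delta>0$ is customary for nonsmooth problems, and it only strengthens lower bounds. The condition on $h$ excludes algorithms that reach stationarity by maximizing the cost; see Remark 4.2.

## 3 Algorithm Development

In this section we recall PR-EXTRA, define the class of algorithms that share its access to $r$, and describe an optimal member of this class.

### 3.1 PR-EXTRA and Tangent Proximal Algorithms

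For $y\in\mathcal M$ and $\sigma>0$, the proximal step of [1] is
$$\eta_\sigma(y)=\operatorname*{argmin}_{\eta\in T_y\mathcal M}\ \frac{\|\eta\|^2}{2\sigma}+r(y+\eta). \tag{3}$$
Its optimality condition reads
$$\eta_\sigma(y)=-\sigma P_yv\quad\text{for some }v\in\partial r(y+\eta_\sigma(y)), \tag{4}$$
so $\|\eta_\sigma(y)\|\le\sigma$. With $\tilde W=(I+W)/2$ and $s_{i,0}=-\alpha\operatorname{grad}f_i(x_0)$, PR-EXTRA iterates
$$\begin{aligned}
y_{i,k}&=\mathcal P_{\mathcal M}\Big(\sum_jw_{ij}x_{j,k}+s_{i,k}\Big),\qquad x_{i,k+1}=\mathcal P_{\mathcal M}\big(y_{i,k}+\eta_\tau(y_{i,k})\big),\\
s_{i,k+1}&=s_{i,k}+\sum_j(w_{ij}-\tilde w_{ij})x_{j,k}-\alpha\big[\operatorname{grad}f_i(x_{i,k+1})-\operatorname{grad}f_i(x_{i,k})\big].
\end{aligned}$$
If all $f_i$ are equal, induction shows that the nodes stay in consensus and
$$y_k=\mathcal P_{\mathcal M}(x_k-\alpha\operatorname{grad}f(x_k)),\qquad x_{k+1}=\mathcal P_{\mathcal M}(y_k+\eta_\tau(y_k)). \tag{5}$$

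**Definition 3.1.** A *tangent proximal algorithm* learns about $r$ only from an oracle that maps $(y,\sigma)$ to $\eta_\sigma(y)$ and $r(y+\eta_\sigma(y))$. Each node makes at most one call per round. The algorithm knows $\mathcal M$, $x_0$ and all $f_i$. It may use randomness and unlimited computation and communication.

### 3.2 An Accelerated Tangent Proximal Algorithm

For a fixed $\tau$, one oracle call at $y$ yields
$$\Phi(y)=f(y)+r(y+\eta_\tau(y))+\frac{\|\eta_\tau(y)\|^2}{2\tau},\qquad g(y)=\operatorname{grad}f(y)-\frac{\eta_\tau(y)}\tau. \tag{6}$$
Lemma 4.2 below shows that $g$ behaves like a gradient of $\Phi$, up to an error $\mathcal O(\tau)$. Algorithm 1 minimizes $\Phi$ over small balls by the accelerated scheme of [17]. That gradient errors need not accumulate on a bounded domain goes back to [18]. The acceleration of nearly convex local subproblems is in the spirit of [19].

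**Algorithm 1.** Input: $x=x_0$, a radius $D$, a stepsize $\tau\le D$, and $J=\lceil\tau^{-1/2}\rceil$.

1. Let $\mathcal B=\{\xi\in T_x\mathcal M:\|\xi\|\le D\}$ and $\xi_0=\zeta_0=0$. Define
$$G(\xi)=\operatorname{grad}f(x)-\tau^{-1}P_x\eta_\tau(\mathcal P_{\mathcal M}(x+\xi)).$$
2. For $j=0,\dots,J-1$, with $\theta_j=2/(j+2)$, set
$$\mu_j=(1-\theta_j)\xi_j+\theta_j\zeta_j,\quad \zeta_{j+1}=\mathcal P_{\mathcal B}\big(\zeta_j-\tfrac{(j+1)\tau}8G(\mu_j)\big),\quad \xi_{j+1}=(1-\theta_j)\xi_j+\theta_j\zeta_{j+1}.$$
3. Let $x^+=\mathcal P_{\mathcal M}(x+\xi_J)$. If $\Phi(x^+)\le\Phi(x)-D^2$, set $x=x^+$ and go to Step 1. Otherwise return $x$.

**Remark 3.1.** Algorithm 1 has two loops, but its inner loop needs no communication. Each outer iteration uses one network average of values and gradients of the $f_i$. A spanning tree computes it exactly in at most $2(n-1)$ neighbor exchanges.

## 4 Convergence Analysis

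We first give two estimates for the upper bounds, then the construction behind the accuracy limit, and finally the theorems.

**Lemma 4.1.** If $x\in\mathcal M$ and $\xi,\xi'\in T_x\mathcal M$ have norms at most $D\le1/(4\kappa)$, then $u=\mathcal P_{\mathcal M}(x+\xi)$ and $u'=\mathcal P_{\mathcal M}(x+\xi')$ are unique, and
$$\|u'-u\|\le2\|\xi'-\xi\|,\qquad\|u'-u-(\xi'-\xi)\|\le8\kappa D\|\xi'-\xi\|.$$

*Proof.* See Appendix A.

**Lemma 4.2.** Let $\tau\le1/(4\kappa)$. Then $h-\tau/2\le\Phi\le h$ on $\mathcal M$. For $y,y'\in\mathcal M$ and $\ell=\|y'-y\|$,
$$-2\kappa(\ell+\tau)\ell\le\Phi(y')-\Phi(y)-\langle g(y),y'-y\rangle\le\frac{\ell^2}{2\tau}+2\kappa(\ell+\tau)\ell. \tag{7}$$
If $\gamma\ge\max\{\tau,\|g(y)\|\}$, then $y$ is $(\mathcal O(\gamma),\mathcal O(\gamma))$-stationary.

*Proof.* See Appendix B.

The next lemma shows that perturbations of size $\tau^2$ can be hidden from the oracle. Let $\omega(x)=\sqrt{1+\|x\|^2}$.

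**Lemma 4.3.** There are $x_0\in\mathcal M$, $\rho\in(0,1/(4\kappa)]$, $\lambda\in(0,1]$ and $c_0>0$, depending only on $\mathcal M$, with the following property. Let $\tau\in(0,1]$. Let $\varphi_0,\varphi_1:\mathbb E\to\mathbb R$ be $1$-Lipschitz functions such that each $\varphi_j+\omega$ is convex,
$$\varphi_0=\varphi_1\text{ outside }B(x_0,\rho),\qquad\text{and}\qquad|\varphi_0-\varphi_1|\le c_0\tau^2.$$
Then there are $f,r_0,r_1$ satisfying Assumption 2.2 such that $f+r_j=\lambda\varphi_j$ near $\mathcal M$, and the oracles of $r_0$ and $r_1$ agree on $\mathcal M\times[\tau,1]$.

*Proof.* See Appendix C.

**Theorem 4.1.** There are $c\in(0,1)$ and $C>0$, depending only on $\mathcal M$, such that the following holds for all $\tau,\delta,\epsilon\in(0,c]$.

1. If $\delta\epsilon\ge C\tau^2$, a deterministic tangent proximal algorithm with constant stepsize $\tau$ finds a $(\delta,\epsilon)$-solution in finitely many calls.
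2. If $\delta\epsilon\le c\tau^2$, there are two instances of (2), with the same $x_0$ and $f_i$, whose oracles agree on $\mathcal M\times[\tau,1]$ and which have no common $(\delta,\epsilon)$-solution. If also $\epsilon\le\delta$, they have no common $(\delta,\epsilon)$-stationary point.

*Proof.* See Appendix D.

**Remark 4.1.** An algorithm with stepsizes in $[\tau,1]$ generates the same iterates on both instances. Hence it fails on one of them with probability at least $1/2$, however long it runs. Two choices of parameters are of particular interest.

- Take $\delta=\epsilon=\sqrt c\,\tau$. Each accumulation point is then at distance more than $\sqrt c\,\tau$ from all stationary points of one of the two instances. No condition on $h$ is involved, so this contradicts [1, Theorem 4.2].
- Take $\delta=\tau^2$ and $\epsilon=c$. Then a point with $S(x)\le c$ and $h(x)\le h(x_0)+c$ cannot be guaranteed. This limit does not decrease with $\tau$.

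We next count oracle calls when the stepsize is small enough for the task to be solvable, or is chosen freely.

**Theorem 4.2.** There are absolute constants $c,C>0$ with the following property. Let $0<\epsilon\le c$ and $\tau\in[\epsilon^4,\infty]$. Let $\mathcal M$ be the unit sphere of $\mathbb R^d$, with $d\ge C\epsilon^{-8}\log(n/\epsilon)$. Suppose a tangent proximal algorithm uses adaptively chosen stepsizes at most $\tau$, and at most
$$c\,\epsilon^{-2}\min\{\tau,\epsilon\}^{-1/2}$$
rounds. Then, on some instance with identical linear $f_i$, it returns an $\epsilon$-solution with probability at most $1/10$.

*Proof.* See Appendix E.

**Theorem 4.3.** There is $c=c(\kappa)>0$ such that, for $\epsilon\in(0,1]$, $D=c\epsilon$ and $0<\tau\le D$, Algorithm 1 returns an $\epsilon$-solution. It uses $\mathcal O((1+\Delta)\tau^{-1/2}\epsilon^{-2})$ oracle calls per node and $\mathcal O((1+\Delta)\epsilon^{-2})$ network averages.

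*Proof.* See Appendix F.

**Theorem 4.4.** Consider PR-EXTRA with identical local costs.

1. For every sufficiently small $\epsilon$, there is an instance on a unit sphere of dimension $\mathcal O(\epsilon^{-2})$ on which, for all $\alpha\in(0,1]$ and $\tau\in(0,1/16]$, none of the first $\Omega(\epsilon^{-3})$ iterates is an $\epsilon$-solution.
2. There is $c=c(\kappa)>0$ such that, for $\epsilon\in(0,1]$ and $\alpha=\tau=c\epsilon$, one of the first $\mathcal O((1+\Delta)\epsilon^{-3})$ iterates is an $\epsilon$-solution.

*Proof.* See Appendix G.

The stepsize range in the first part contains the range imposed in the proof of [1, Theorem 4.1].

**Remark 4.2.** On unit spheres we have $\kappa=2$ and $\Delta\le4$, so the upper and lower bounds match without logarithmic factors. The dimension-free complexities of finding an $\epsilon$-solution are as follows.

| Algorithms | Rounds |
|---|---|
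| Constant stepsize, $C\epsilon\le\tau\le1$ | impossible |
| Constant stepsize, $\epsilon^4\le\tau\le c\epsilon$ | $\Theta(\tau^{-1/2}\epsilon^{-2})$ |
| Arbitrary adaptive stepsizes | $\Theta(\epsilon^{-5/2})$ |
| PR-EXTRA, best tuning in Theorem 4.4 | $\Theta(\epsilon^{-3})$ |

The condition $h(x)\le h(x_0)+\epsilon$ cannot be removed from Theorem 4.2. Indeed, take a small constant $\alpha$. By Lemma 4.1 and the left side of (7), the ascent step $y\mapsto\mathcal P_{\mathcal M}(y+\alpha g(y))$ raises $\Phi$ by at least $\alpha\|g(y)\|^2/2$ until $\|g(y)\|=\mathcal O(\tau)$. As in the generalized power method [20], maximizing the cost thus gives an $(\epsilon,\epsilon)$-stationary point in $\mathcal O(\epsilon^{-2})$ calls.

## 5 An Explicit Example: The SPCA Problem

The bias already appears in sparse principal component analysis (SPCA), the first test problem of [1]. On the unit circle write $x=(\cos\theta,\sin\theta)$. Let every $f_i(x)$ equal $-\frac12\langle b,x\rangle^2$, where $b$ is the unit vector at angle $\pi/6$. Let $r(x)=\lambda\|x\|_1$ with a small $\lambda>0$.

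The Riemannian gradient of $f$ vanishes only at the angles $\pi/6+k\pi/2$. At these points $r$ is differentiable with nonzero Riemannian gradient, so $\eta_\tau\neq0$ by (4). By continuity and compactness, $\max\{\|\operatorname{grad}f(x_k)\|,\|\eta_\tau(y_k)\|\}$ is bounded away from zero along (5), for any $\alpha,\tau>0$. The estimate of [1, Theorem 4.1] therefore fails on this problem.

Moreover, $h$ has a global minimizer $\theta^*$ near $\pi/6$, where $f'(\theta^*)=-r'(\theta^*)\ne0$. For small $\alpha=\tau$, iteration (5) maps $\theta^*$ to
$$\theta_y-\arctan(\tau r'(\theta_y)),\qquad\text{where }\theta_y=\theta^*+\arctan(\tau r'(\theta^*))\neq\theta^*.$$
The derivative $r'(\theta)=\lambda(\cos\theta-\sin\theta)$ is strictly decreasing on $(0,\pi/2)$. Hence $\theta^*$ is not a fixed point, and the iterates cannot converge to it.

## 6 Conclusion

Removing the gradient from the tangent proximal subproblem has a cost that has no Euclidean counterpart. A constant stepsize limits the accuracy to $\delta\epsilon\asymp\tau^2$ on every manifold satisfying Assumption 2.1. With free stepsizes, the optimal squared accuracy for $\epsilon$-solutions on high-dimensional spheres is $K^{-4/5}$.

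These are worst-case statements about the oracle (3). They do not restrict methods that keep the gradient in the subproblem [6, 7] or that exploit a formula for $r$. Whether PR-EXTRA attains $K^{-2/3}$ with heterogeneous local costs remains open.

## A Proof of Lemma 4.1

Let $u,u'$ be any nearest points. The residuals $\nu=x+\xi-u$ and $\nu'=x+\xi'-u'$ are normal at $u$ and $u'$, respectively, and have norms at most $D$. Put $p=u'-u$ and $\zeta=\xi'-\xi=p+\nu'-\nu$. By (1),
$$\|p\|^2=\langle\zeta,p\rangle+\langle\nu-\nu',p\rangle\le\|\zeta\|\|p\|+\kappa D\|p\|^2.$$
Thus $\|p\|\le2\|\zeta\|$, which also proves uniqueness. Since $\|u-x\|\le2D$ and $\|\zeta\|\le2D$, (1) gives
$$\|P_u(\zeta-p)\|=\|(P_u-P_{u'})\nu'\|\le2\kappa D\|\zeta\|,\qquad\|N_u\zeta\|\le2\kappa D\|\zeta\|,\qquad\|N_up\|\le4\kappa D\|\zeta\|.$$
Adding these bounds completes the proof. ∎

## B Proof of Lemma 4.2

Testing $\eta=0$ in (3) gives $\Phi\le h$. The bound $r(y+\eta)\ge r(y)-\|\eta\|$ gives $\Phi\ge h-\tau/2$.

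Write $\eta=\eta_\tau(y)$, $\eta'=\eta_\tau(y')$ and $w=y+\eta$, and take $v$ from (4). Let $E=\Phi-f$. By convexity,
$$r(y'+\eta')\ge r(w)-\tfrac1\tau\langle\eta,y'-y+\eta'-\eta\rangle+\langle N_yv,y'-y+\eta'\rangle.$$
By (1), the last term is at least $-\kappa\ell^2/2-\kappa\tau\ell$. Since $\|\eta'\|^2\ge\|\eta\|^2+2\langle\eta,\eta'-\eta\rangle$, we obtain
$$E(y')\ge E(y)-\tfrac1\tau\langle\eta,y'-y\rangle-\tfrac\kappa2\ell^2-\kappa\tau\ell.$$

For the reverse bound, test the subproblem at $y'$ with $P_{y'}(w-y')$. This vector has norm at most $\|\eta-(y'-y)\|$. The resulting point differs from $w$ by $\|N_{y'}(y-y'+\eta)\|\le\kappa\ell^2/2+\kappa\tau\ell$. Hence
$$E(y')\le E(y)-\tfrac1\tau\langle\eta,y'-y\rangle+\tfrac{\ell^2}{2\tau}+\tfrac\kappa2\ell^2+\kappa\tau\ell.$$
Together with $|f(y')-f(y)-\langle\operatorname{grad}f(y),y'-y\rangle|\le\kappa\ell^2$, these inequalities prove (7).

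For the last claim, put $A=f(y)+r(w)-\langle v,\eta\rangle$. We have $P_y(\nabla f(y)+v)=g(y)$ and $\|\nabla f(y)+v\|\le2$. Convexity of $r$, smoothness of $f$ and (1) give
$$h(x)\ge A-\gamma\|x-y\|-2\kappa\|x-y\|^2\qquad(x\in\mathcal M).$$
By Lemma 4.1, $x=\mathcal P_{\mathcal M}(w)$ satisfies $x=w+\mathcal O(\tau^2)$ and $\|x-y\|\le2\tau$. At this point,
$$h(x)=A+\langle g(y),\eta\rangle+\mathcal O(\tau^2)\le A+\mathcal O(\gamma^2).$$
Let $q$ minimize $h+3\kappa\|\cdot-y\|^2$ on $\mathcal M$. The last two displays yield $\kappa\|q-y\|^2-\gamma\|q-y\|\le\mathcal O(\gamma^2)$, so $\|q-y\|=\mathcal O(\gamma)$. The optimality condition at $q$ gives $S(q)\le6\kappa\|q-y\|$. ∎

## C Proof of Lemma 4.3

Let $x_0$ be a point of $\mathcal M$ of largest norm. The projection $\mathcal P_{\mathcal M}$ is smooth near $\mathcal M$. Hence there is a smooth compactly supported function $t$ on $\mathbb E$ with
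$$t(x)=\langle x_0,x-\mathcal P_{\mathcal M}(x)\rangle\quad\text{near }\mathcal M.$$
On $\mathcal M$, both $t$ and its tangential derivatives vanish.

For small $\eta\in T_{x_0}\mathcal M$, let $q=\mathcal P_{\mathcal M}(x_0+\eta)=x_0+\eta+\mathcal O(\|\eta\|^2)$. Since $\langle x_0,\eta\rangle=0$ and $\|q\|\le\|x_0\|$,
$$t(x_0+\eta)=\langle x_0,x_0-q\rangle\ge\tfrac12\|x_0-q\|^2.$$
Thus $\nabla^2t(x_0)[\eta,\eta]\ge\|\eta\|^2$ on $T_{x_0}\mathcal M$. By continuity and Taylor's formula, there is $\rho\in(0,1/(4\kappa)]$ such that
$$t(y+\eta)\ge\tfrac14\|\eta\|^2\quad\text{for }y\in\mathcal M\cap B(x_0,2\rho),\ \eta\in T_y\mathcal M,\ \|\eta\|\le\rho. \tag{C.1}$$
Fix a unit vector $a\in T_{x_0}\mathcal M$. By (1), $\|P_ya\|\ge1/2$ for these $y$.

The Hessian of $\omega$ is positive definite. We can therefore choose $\Lambda\ge1$ such that $t$ is $\Lambda$-Lipschitz and $t+(\Lambda-1)\omega$ is convex. Set $\lambda=\rho/(11\Lambda)$ and $c_0=\lambda^2/16$, and define
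$$\begin{gathered}\psi_j=\Lambda\omega+\max\{\varphi_j,\ \varphi_0+t-2c_0\tau^2\},\\ r_j=\lambda\big(8\Lambda\langle a,\cdot\rangle+\psi_j\big),\qquad f=-\lambda\big(8\Lambda\langle a,\cdot\rangle+\Lambda\omega\big).\end{gathered}$$
Each $\psi_j$ is convex and $3\Lambda$-Lipschitz. Hence $r_j$ is convex and $\rho$-Lipschitz, and Assumption 2.2 holds with $f_i=f$. On $\mathcal M$ the first entry of the maximum is strictly larger than the second, so $f+r_j=\lambda\varphi_j$ near $\mathcal M$.

Fix $y\in\mathcal M$ and $\sigma\in[\tau,1]$. Let $\eta$ be the step for $r_0$, and put $w=y+\eta$. Then $\|\eta\|\le\rho$. We claim that $r_0=r_1$ near $w$.

This is clear if $w\notin B(x_0,\rho)$. Otherwise $y\in B(x_0,2\rho)$, and (4) gives
$$\|\eta\|\ge\sigma\lambda(4\Lambda-3\Lambda)\ge\lambda\tau.$$
By (C.1), $t(w)\ge4c_0\tau^2$. The second entry of the maximum is then strictly larger at $w$ for both values of $j$, which proves the claim.

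Consequently $\eta$ is a local minimizer of the strongly convex subproblem for $r_1$, and hence its solution. The returned values agree as well. ∎

## D Proof of Theorem 4.1

**Part 1.** Query every point $y$ of a finite $\tau^2$-net of $\mathcal M$. For each one, put $w=y+\eta_\tau(y)$ and $x=\mathcal P_{\mathcal M}(w)$. Return the point $x$ with the smallest value of $f(x)+r(w)$. By Lemma 4.1, this value equals $h(x)+\mathcal O(\tau^2)$.

Let $x^*$ minimize $h$, and put $g^*=\operatorname{grad}f(x^*)$. Some point of the net satisfies $y=x^*-\tau g^*+\mathcal O(\tau^2)$. Testing (3) with $P_y(x^*-y)$ and using (1) gives
$$r(w)+\frac{\|w-y\|^2}{2\tau}\le r(x^*)+\frac{\|x^*-y\|^2}{2\tau}+\mathcal O(\tau^2).$$
We have $\|w-y\|^2\ge\|x^*-y\|^2+2\langle w-x^*,x^*-y\rangle$ and $\|w-x^*\|=\mathcal O(\tau)$. Therefore
$$r(w)+\langle g^*,w-x^*\rangle\le r(x^*)+\mathcal O(\tau^2).$$
Also $f(x)=f(x^*)+\langle g^*,w-x^*\rangle+\mathcal O(\tau^2)$. For a suitable $C$, the returned point $\hat x$ thus satisfies
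$$h(\hat x)\le h(x^*)+C\tau^2\le h(x^*)+\delta\epsilon\le h(x_0)+\epsilon.$$
As in Ekeland's principle, let $q$ minimize $h+\epsilon\|\cdot-\hat x\|$ on $\mathcal M$. Then $\|q-\hat x\|\le\delta$ and $S(q)\le\epsilon$.

**Part 2, case $\epsilon\le\delta$.** We apply Lemma 4.3. Choose a Morse function $\varphi$ on $\mathcal M$ whose critical points $p_1,\dots,p_L$ lie in $B(x_0,\rho/2)$. Such a function exists because, on a connected manifold, a diffeomorphism can move any finite set into any nonempty open set. Extend $\varphi$ to a smooth compactly supported function on $\mathbb E$. By nondegeneracy and compactness, there is $c_1>0$ with
$$\|\operatorname{grad}\varphi(x)\|\ge c_1\min_l\|x-p_l\|\qquad(x\in\mathcal M).$$

Let $\chi_l$ be a smooth function supported in $B(0,1)$ whose gradient at $0$ is a unit vector of $T_{p_l}\mathcal M$. For small $s>0$, put
$$\zeta(x)=s^2\sum_l\chi_l\big((x-p_l)/s\big).$$
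The summands have disjoint supports in $B(x_0,\rho)$, and $\|\operatorname{grad}(\varphi+\zeta)(p_l)\|=s$. The $C^2$ norm of $\zeta$ is bounded independently of $s$. Hence there is $C_1$, depending only on $\mathcal M$, such that:

- $|\zeta|\le C_1s^2$, and $\operatorname{grad}(\varphi+\zeta)$ is $C_1$-Lipschitz on $\mathcal M$;
- $\varphi/C_1$ and $(\varphi+\zeta)/C_1$ are $1$-Lipschitz and become convex after adding $\omega$.

Take
$$\varphi_0=\frac{\epsilon}{C_1\delta}\,\varphi,\qquad\varphi_1=\frac{\epsilon}{C_1\delta}\,(\varphi+\zeta).$$
Suppose a point is $(\delta,\epsilon)$-stationary for both $\lambda\varphi_0$ and $\lambda\varphi_1$. Then there are $q,q'\in\mathcal M$ with $\|q-q'\|\le2\delta$ such that $\|\operatorname{grad}\varphi(q)\|$ and $\|\operatorname{grad}(\varphi+\zeta)(q')\|$ are at most $C_1\delta/\lambda$. Some $p_l$ lies within $C_1\delta/(\lambda c_1)$ of $q$. It follows that
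$$s\le\frac{C_1\delta}\lambda+C_1\Big(2\delta+\frac{C_1\delta}{\lambda c_1}\Big)=:C_2\delta.$$
The choice $s=2C_2\delta$ excludes this. It also gives $|\varphi_0-\varphi_1|\le4C_2^2\delta\epsilon$. For small $c$, the number $s$ is small enough and this difference is at most $c_0\tau^2$. Lemma 4.3 supplies the two instances.

**Part 2, case $\epsilon>\delta$.** Put $\epsilon'=2\epsilon/\lambda$. Take $c$ so small that $\epsilon',\delta\le\rho/10$ and some $x_1\in\mathcal M$ satisfies $\|x_1-x_0\|=5\delta$. Define
$$\varphi_0(x)=\max\{\epsilon'\|x-x_0\|,\ \|x-x_0\|-\rho/2\},\qquad\varphi_1(x)=\max\{\varphi_0(x),\ \epsilon'\|x-x_1\|\}.$$
These functions are convex and $1$-Lipschitz, and they agree outside $B(x_0,\rho)$. They differ by at most $10\delta\epsilon/\lambda$, which is at most $c_0\tau^2$ for small $c$. Thus Lemma 4.3 applies. By (1),
$$\|P_q(q-p)\|>\tfrac12\|q-p\|\quad\text{for }p,q\in\mathcal M\text{ with }0<\|q-p\|\le\rho. \tag{D.1}$$

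Let $x$ be a $(\delta,\epsilon)$-solution of the first instance, with $q$ as in Definition 2.1. The bound $\lambda\varphi_0(x)\le\epsilon$ forces $\|q-x_0\|\le\rho$. If $q\ne x_0$, every subgradient of $\lambda\varphi_0$ at $q$ is parallel to $q-x_0$ and has norm at least $2\epsilon$. By (D.1), this contradicts $S(q)\le\epsilon$. Hence $q=x_0$ and $\|x-x_0\|\le\delta$.

Any $q'\in\mathcal M$ within $\delta$ of $x$ now satisfies $\|q'-x_0\|\le2\delta$ and $3\delta\le\|q'-x_1\|\le7\delta$. Near $q'$ we therefore have $\lambda\varphi_1=2\epsilon\|\cdot-x_1\|$. By (D.1), $S(q')>\epsilon$ in the second instance. ∎

## E Proof of Theorem 4.2

The instance builds on Nemirovski's maximum of shifted coordinates [15]. Random directions are used as in [13, 10], and a radial cutoff as in [16]. Li and Pan [11] combine such maxima with smooth progress counters to obtain weakly convex chains. We use a single maximum with one additional piece, $F_0$, which measures the height above the sphere. This piece makes long proximal steps uninformative.

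**Step 1: the instance.** Let $s=10^4\epsilon\le1/60$. Let $m$ be an integer with $1\le m\le s^{-2}$, and put $N=\lfloor m/(30s)^2\rfloor\ge4m$. Take orthonormal vectors $e,a,u_1,\dots,u_N$. Put $x_0=e$ and $z_k(x)=\sqrt m\langle u_k,x\rangle/s$.

Define $\psi$ by $\psi(0)=1$ and
$$\psi'(z)=-\min\{1,(-z-1)_+\}-(1-|z-2|)_+.$$
The function $\psi$ is nonnegative and nonincreasing, and $\psi'$ is $1$-Lipschitz with $|\psi'|\le1$. Moreover,
$$\psi'=-1\text{ on }(-\infty,-2],\qquad\psi=1\text{ on }[-1,1],\qquad\psi(z)=\tfrac12(3-z)_+^2\text{ on }[2,\infty).$$
Set
$$F_0=\|x\|^2-1-4s^2+\frac{s^2}m\sum_{k=1}^N\psi(z_k),\qquad F_i=-s^2z_i+\frac{s^2}m\sum_{k=i}^N\psi(z_k)\quad(1\le i\le N),$$
$$H=\tfrac12(\|x\|^2-1)+\max_{0\le i\le N}F_i,\qquad b=20\big(\|x-e\|-\tfrac12\big).$$

Each term $\frac{s^2}m\sum\psi(z_k)$ has a $1$-Lipschitz gradient of norm at most $s\sqrt{N/m}\le1/30$. Hence $H$ is convex, it is $7$-Lipschitz on $B(e,1)$, and $0\le H(e)\le1/900$. In particular, $b>H$ near the boundary of $B(e,1)$.

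Let $R=\max\{H,b\}$ on $B(e,1)$ and $R=b$ elsewhere. Then $R$ is convex and $20$-Lipschitz. The instance is
$$f_i=-\tfrac45\langle a,\cdot\rangle,\qquad r=\tfrac45\langle a,\cdot\rangle+\tfrac1{100}R,\qquad h=\tfrac1{100}R,$$
and it satisfies Assumption 2.2.

If $h(x)\le h(e)+\epsilon$, then $b(x)\le1/900+100\epsilon$. For an $\epsilon$-solution, the point $q$ of Definition 2.1 therefore lies in $B(e,1)$.

**Step 2: every direction must be found.** We show that
$$q\in\mathcal M\cap B(e,1),\quad\min_kz_k(q)\le1\quad\Longrightarrow\quad S(q)\ge2\epsilon. \tag{E.1}$$
All functions in this step are evaluated at $q$. Call an index $i$ *active* if it maximizes $F_i$. The first $i$ with $z_i<3$ satisfies $F_i>F_0$, so $0$ is not active. If $i$ is active, then
$$z_k\ge z_i\quad(k<i),\qquad z_k\ge z_i-\frac1m\sum_{i\le l<k}\psi(z_l)\quad(k>i), \tag{E.2}$$
with equality in the second relation when $k$ is active. In particular $z_i<3$, since otherwise (E.2) would give $z_k\ge3$ for every $k$ by induction.

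A convex combination of the active gradients, with weights $\lambda_k$, has the form $p=-\sum_kp_ku_k$, where
$$p_k=s\sqrt m\Big(\lambda_k+\frac{\Lambda_k|\psi'(z_k)|}m\Big),\qquad\Lambda_k=\sum_{l\le k}\lambda_l.$$
Therefore
$$\frac{\|p\|^2}{s^2}\ge m\sum_k\lambda_k^2+\frac1m\sum_k\Lambda_k^2\psi'(z_k)^2. \tag{E.3}$$
Let $i$ be the first index with $\Lambda_i\ge1/2$. It is active, and $\sum_{k\ge i}\lambda_k\ge1/2$. There are two cases.

- Suppose $z_i\ge5/2$. By (E.2) and $\min_kz_k\le1$, there is a first $k>i$ with $z_k<2$, and $\sum_{i\le l<k}\psi(z_l)\ge m/2$. Since $(\psi')^2=2\psi$ on $[2,\infty)$, the right side of (E.3) is at least $1/4$.
- Suppose $z_i<5/2$. Starting from $i$, the coordinate drops by at least $\psi(5/2)/m=1/(8m)$ from each active index to the next. If more than $37m$ indices $k\ge i$ are active, at least $m$ of them have $z_k\le-2$, and the right side of (E.3) is at least $1/4$. Otherwise the Cauchy–Schwarz inequality gives $m\sum_k\lambda_k^2\ge1/148$.

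In both cases $\|p\|\ge s/13$. Also $p_k\ge0$, with $p_k=0$ whenever $z_k\ge3$. Hence
$$\langle p,q\rangle\ge-3s\sqrt{N/m}\,\|p\|\ge-\|p\|/10.$$

Up to a multiple of $q$, every element of $\partial R(q)$ equals $v=\theta p-\beta e$, with $\theta\in[0,1]$ and $\beta\ge20(1-\theta)$. Here $\beta>0$ only if $b(q)\ge H(q)\ge-4s^2$, which implies $\langle e,q\rangle\le0.88$. We always have $\langle e,q\rangle\ge1/2$ and $p\perp e$. Consequently,
$$-0.1\,\theta\|p\|-0.88\,\beta\le\langle v,q\rangle\le\tfrac{\sqrt3}2\theta\|p\|,\qquad\|v\|^2=\theta^2\|p\|^2+\beta^2\ge\tfrac12(s/13)^2.$$
It follows that $|\langle v,q\rangle|\le0.9\|v\|$ and $\|P_qv\|\ge s/50$. Dividing by $100$ proves (E.1).

**Step 3: a call reveals at most one direction.** For $1\le j\le N$, define $r^{(j)}$ like $r$, but keep only $F_0,\dots,F_j$ and replace $\psi(z_k)$ by $1$ for $k>j$. This function depends only on $u_1,\dots,u_j$, it obeys the bounds of Step 1, and $r^{(N)}=r$.

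By the rule for subdifferentials of maxima, every $v\in\partial r^{(j)}(w)$ has the form
$$100v=80a-\sum_kp_ku_k+\nu w-\beta e,\qquad0\le p_k\le2s\sqrt m,\quad\nu,\beta\ge0. \tag{E.4}$$
All $p_k$ vanish if $w\notin B(e,1)$.

Let $\eta=-\sigma P_yv$ be the step for $r^{(j)}$ at $(y,\sigma)$, and let $w=y+\eta$. Then $\|w\|^2-1=\|\eta\|^2$. We first note that
$$w\in B(e,1),\quad\|\eta\|^2\le5s^2\quad\Longrightarrow\quad\sigma\le20s. \tag{E.5}$$
Indeed, $\|y-e\|\le1+\sqrt5s$ gives $\|P_ya\|\ge\langle e,y\rangle\ge2/5$. Thus $\|P_yv\|\ge(32-20)/100$, and (E.5) follows.

Now assume the following three conditions:

- (a) $\min\{\sigma,20s\}\le m^{-2}$;
- (b) $|z_j(y)|\le1/(8m)$;
- (c) either $w\notin B(e,1)$, or $|z_k(w)|\le1/(8m)$ for all $k>j$.

We claim that $r=r^{(j)}$ near $w$. By convexity, the two oracles then give the same answer.

The claim is clear if $w\notin B(e,1)$. Otherwise $\psi(z_k)=1$ near $w$ for $k>j$. It suffices to show that $F_k(w)<\max\{F_0(w),F_j(w)\}$ for these $k$. If $\|\eta\|^2>5s^2$, then
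$$F_0(w)-F_k(w)\ge\|\eta\|^2-4s^2+s^2z_k(w)>0.$$
If $\|\eta\|^2\le5s^2$, then $\sigma\le m^{-2}$ by (E.5) and (a). We have $w=(1+\sigma\langle y,v\rangle)y-\sigma v$. When $z_j(w)>0$, this identity and (E.4) give
$$z_j(w)\le2|z_j(y)|+\frac{\sigma m}{50}\le\frac1{2m}.$$
Thus $z_j(w)\le1/(2m)$ in any case, and $\psi(z_j(w))\ge1$. Therefore
$$F_j(w)-F_k(w)\ge s^2\big(z_k(w)-z_j(w)+1/m\big)>0,$$
which proves the claim.

**Step 4: random directions.** Choose
$$m=\Big\lfloor\min\big\{\min\{\tau,20s\}^{-1/2},\ s^{-2}\big\}\Big\rfloor,\qquad K=N-m.$$
Condition (a) then holds for every permitted stepsize. Since $\tau\ge\epsilon^4$, we have $K\ge c\,\epsilon^{-2}\min\{\tau,\epsilon\}^{-1/2}$.

Fix $e$ and $a$, and draw $u_1,\dots,u_N$ as a uniformly random orthonormal system orthogonal to them. Consider an auxiliary run of $K$ rounds in which round $j$ is answered with $r^{(j)}$. Given the algorithm's random seed, the queries of round $j$ depend only on $u_1,\dots,u_{j-1}$. Their answers depend only on $u_1,\dots,u_j$, and the output $\hat x$ depends only on $u_1,\dots,u_K$.

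Conditionally on an initial segment of the directions, each later $u_k$ is uniform on the unit sphere of a subspace of dimension at least $d-N-2$. If $x$ is determined by that segment and $\|x\|\le2$, the spherical cap bound gives
$$\Pr\Big(|z_k(x)|>\frac1{8m}\Big)\le2\exp\Big(-\frac{(d-N-2)s^2}{512m^3}\Big).$$
We take a union bound over at most $(2nK+1)N$ such events. Because $m\le s^{-2}$ and $d\ge C\epsilon^{-8}\log(n/\epsilon)$, the following holds with probability at least $9/10$: conditions (b) and (c) hold for every call, and $|z_k(\hat x)|\le1/(8m)$ for all $k>K$.

On this event, Step 3 and induction show that the auxiliary run is the true run. If $\|q-\hat x\|\le\epsilon$, then
$$\sum_{k>K}\big(z_k(q)-z_k(\hat x)\big)^2\le m\epsilon^2/s^2\le m/4.$$
One of these $m$ coordinates therefore satisfies $z_k(q)\le1$. By Step 1 and (E.1), $\hat x$ is not an $\epsilon$-solution. Averaging over the directions yields a fixed instance with success probability at most $1/10$. ∎

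## F Proof of Theorem 4.3

Take $D\le1/(4\kappa)$. Fix an outer iterate $x$, and let $\Psi(\xi)=\Phi(\mathcal P_{\mathcal M}(x+\xi))$ on $\mathcal B$. We have $\|g\|\le2$. By (1) and the smoothness of $f$,
$$G(\xi)=g(\mathcal P_{\mathcal M}(x+\xi))+\mathcal O(D). \tag{F.1}$$
Since $\tau\le D$, Lemma 4.1 and (7) give a constant $\beta=\beta(\kappa)$ such that, for $\xi,\xi'\in\mathcal B$,
$$-\beta D\|\xi'-\xi\|\le\Psi(\xi')-\Psi(\xi)-\langle G(\xi),\xi'-\xi\rangle\le\tfrac2\tau\|\xi'-\xi\|^2+\beta D\|\xi'-\xi\|. \tag{F.2}$$

Let $\xi^*$ minimize $\Psi$ on $\mathcal B$. Put
$$L_j(\xi)=\Psi(\mu_j)+\langle G(\mu_j),\xi-\mu_j\rangle,\qquad b_j=\frac4{(j+1)\tau}\ge\frac{2\theta_j}\tau.$$
Since $\xi_{j+1}-\mu_j=\theta_j(\zeta_{j+1}-\zeta_j)$, the right side of (F.2) gives
$$\Psi(\xi_{j+1})\le(1-\theta_j)L_j(\xi_j)+\theta_j\big[L_j(\zeta_{j+1})+b_j\|\zeta_{j+1}-\zeta_j\|^2\big]+2\beta\theta_jD^2.$$
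The point $\zeta_{j+1}$ minimizes $L_j+b_j\|\cdot-\zeta_j\|^2$ on $\mathcal B$. By strong convexity, the bracket is at most
$$L_j(\xi^*)+b_j\big(\|\xi^*-\zeta_j\|^2-\|\xi^*-\zeta_{j+1}\|^2\big).$$
Since $\|\xi_j-\mu_j\|\le2\theta_jD$, the left side of (F.2) gives $L_j(\xi_j)\le\Psi(\xi_j)+2\beta\theta_jD^2$. It also gives $L_j(\xi^*)\le\Psi(\xi^*)+2\beta D^2$. Thus $A_j=\Psi(\xi_j)-\Psi(\xi^*)-6\beta D^2$ satisfies
$$(j+1)(j+2)A_{j+1}\le j(j+1)A_j+\tfrac8\tau\big(\|\xi^*-\zeta_j\|^2-\|\xi^*-\zeta_{j+1}\|^2\big).$$
Summing over $j$ and using $J^2\ge1/\tau$ gives $\Psi(\xi_J)\le\Psi(\xi^*)+(6\beta+8)D^2$.

Each accepted step lowers $\Phi$ by at least $D^2$. There are therefore at most $1+(\Delta+\tau/2)/D^2$ outer iterations, each with $\mathcal O(J)$ oracle calls. This proves both counts.

At termination, $\Psi(0)\le\Psi(\xi^*)+\beta'D^2$ with $\beta'=6\beta+9$. A minimizer $\xi$ of $\Psi+2\beta'\|\cdot\|^2$ on $\mathcal B$ then satisfies $\|\xi\|^2\le D^2/2$, so it is an interior point. Apply the right side of (F.2) with $\xi'=\xi-tG(\xi)$ and let $t\downarrow0$. This gives $\|G(\xi)\|\le(\beta+4\beta')D$.

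By (F.1) and Lemma 4.2, $\mathcal P_{\mathcal M}(x+\xi)$ is $(\mathcal O(D),\mathcal O(D))$-stationary, and hence so is $x$. Finally,
$$h(x)\le\Phi(x)+\tau/2\le\Phi(x_0)+\tau/2\le h(x_0)+D.$$
Choosing $c$ small completes the proof. ∎

## G Proof of Theorem 4.4

**Part 1.** Use the instance of Appendix E with $m=1$ and $d=N+2$. For $\langle e,x\rangle>0$, put $\varrho_l(x)=z_l(x)/\langle e,x\rangle$. Initially all these ratios vanish.

The gradient step in (5) multiplies the component orthogonal to $a$ by a positive number, because $\alpha\le1$. The gradient step and both projections therefore preserve the sign of $\langle e,x\rangle$ and every ratio $\varrho_l$.

For the proximal step $w=y+\eta_\tau(y)$, (4) and (E.4) give
$$\Big(1+\frac{\tau\nu}{100}\Big)w=(1+\tau\langle y,v\rangle)y+\frac\tau{100}\Big(\sum_lp_lu_l+\beta e-80a\Big).$$
Here $1+\tau\langle y,v\rangle\ge15/16$. If some $p_l$ is positive, then $\|y-e\|\le17/16$, so $\langle e,y\rangle\ge2/5$. By induction,
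$$\langle e,w\rangle>0,\qquad0\le\varrho_l(w)\le\varrho_l(y)+\tau. \tag{G.1}$$

Let $T_l$ be the first iteration at which $z_l(w)>0$, and suppose it is finite. At that iteration $p_l>0$ and $z_l(w)\le2\tau<1$. Thus $\psi'(z_l(w))=0$, and $F_l$ must attain the maximum at $w$. This has two consequences.

- The inequality $F_l(w)\ge F_0(w)$ gives $\|\eta_\tau(y)\|^2\le4s^2$. By (E.5), $\tau\le20s$.
- For $l\ge2$, the inequality $F_l(w)\ge F_{l-1}(w)$ gives $z_{l-1}(w)\ge\psi(z_{l-1}(w))$. Hence $z_{l-1}(w)\ge1$ and $\varrho_{l-1}(w)\ge1/2$.

By (G.1), $\tau(T_l-T_{l-1}+1)\ge1/2$, so $T_l-T_{l-1}\ge1/(4\tau)\ge1/(80s)$. Therefore
$$T_N\ge\frac{N-1}{80s}=\Omega(\epsilon^{-3}),$$
which also holds if $T_N=\infty$. Before that time $z_N(x_k)=0$. Every $q$ within $\epsilon$ of $x_k$ then has $z_N(q)\le1$. By Step 1 of Appendix E and (E.1), $x_k$ is not an $\epsilon$-solution.

**Part 2.** With $\alpha=\tau$, Lemma 4.1 and (5) give
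$$y_{k+1}-y_k=-\tau g(y_k)+\mathcal O(\tau^2).$$
Substituting this into (7) and completing the square yields
$$\Phi(y_{k+1})-\Phi(y_k)\le-\tfrac\tau2\|g(y_k)\|^2+\mathcal O\big(\tau^2\|g(y_k)\|+\tau^3\big).$$
Hence there is $C=C(\kappa)$ such that $\Phi$ decreases by at least $\tau^3$ whenever $\|g(y_k)\|>C\tau$. The first $k$ with $\|g(y_k)\|\le C\tau$ is therefore $\mathcal O((1+\Delta)\tau^{-3})$, and it satisfies $\Phi(y_k)\le\Phi(y_0)$.

We have $\|x_j-y_j\|\le2\tau$ for all $j$. By Lemma 4.2, $x_k$ is $(\mathcal O(\tau),\mathcal O(\tau))$-stationary and $h(x_k)\le h(x_0)+\mathcal O(\tau)$. Taking $\tau=c\epsilon$ with $c$ small completes the proof. ∎
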